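\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\Hp}[1]{H^{(#1)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Conditions for Characterizing Finite Discrete Distributions to a Prescribed Accuracy with Generalized Shannon's Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how many orders of Generalized Shannon's Entropy (GSE) are needed to identify every distribution on $K$ letters, up to permutation, within $\ell_1$ distance $\eps$. The least number is of order $\eps^{-1}\ln(1+K\eps)$, uniformly in $K$ and in small $\eps$, and no continuous label-invariant summary does better. The number equals $K-1$ when $\eps\le1/K$, but it is only logarithmic in $K$ at any fixed accuracy. An arbitrary set $M$ of orders achieves accuracy $\eps$ if $\sum_{m\in M}\min\{m\eps,1/(m\eps)\}$ exceeds a constant multiple of $\eps^{-1}\ln K$. For $|M|\le K^{1/3}$ this condition is also necessary, up to the constant. For $\eps\ge K^{-1/2}$, the precision to which the entropies must be known is shown to be $K^{-\Theta(1/\eps)}$.
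\end{abstract}

\begin{IEEEkeywords}
distribution characterization, escort distribution, M\"untz--Jackson approximation, Blaschke product, Borsuk--Ulam theorem.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{hannon's} entropy \cite{shannon} summarizes a distribution by one number that does not depend on how the letters are labeled. Applying it to the escort distribution of order $m>0$ yields a one-parameter family of such numbers, called Generalized Shannon's Entropy (GSE) \cite{zzhang}. Countably many members of the family determine a discrete distribution up to permutation \cite{zhangshi}. GSE can therefore be used to compare distributions on unrelated alphabets.

For an alphabet of cardinality $K$, the main theorem of Zhang \cite{source} states that any $K-1$ distinct orders determine the distribution and that $K-2$ orders do not. This is the closest earlier work. In the same spirit, Gates \cite{gates} shows that a truncated list of integer power sums does not determine Shannon's entropy on a larger alphabet. Both results concern exact identification. The former does not say what remains true with fewer than $K-1$ orders, which orders should be preferred, or what happens when the entropies are known only approximately. The choice of orders is raised as a further problem in \cite{source}.

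This article extends the theorem of \cite{source} from exact identification to identification within any small $\ell_1$ distance $\eps$. In summary:
\begin{itemize}
\item[(i)] (\textbf{Sufficiency}) Every set $M$ of orders with $\sum_{m\in M}\min\{m\eps,1/(m\eps)\}\ge C\eps^{-1}\ln K$ identifies the distribution within $\eps$. Ties and zero probabilities are allowed and need not be known.
\item[(ii)] (\textbf{Necessity}) For sets of at most $K^{1/3}$ orders, the same condition with a smaller constant is necessary.
\item[(iii)] (\textbf{Number of Orders}) The least number of orders is $\Theta(\eps^{-1}\ln(1+K\eps))$. It is exactly $K-1$ for $\eps\le1/K$.
\item[(iv)] (\textbf{Precision}) For $\eps\ge K^{-1/2}$, knowing the entropies to within $K^{-\Theta(1/\eps)}$ is sufficient and necessary.
\end{itemize}

Several ideas come from earlier work. The passage from matched moments to a distance bound through Jackson's theorem is used by Kong and Valiant \cite{kongvaliant} and, for sorted distributions, by Han, Jiao and Weissman \cite{hjw}. That a Blaschke product governs the quality of a set of real exponents is the principle behind the M\"untz--Jackson theorems \cite{newman,ganelius}. The rate in (iii) is the number of cells in Birg\'e's histogram for monotone densities, and the perturbations used for the lower bound are of his type \cite{birge1,birge2}. Lower bounds for continuous summaries through the Borsuk--Ulam theorem appear in \cite{dhm,wagstaff}. The moment-matching results do not apply to GSE directly. GSE is nonlinear in the power sums, and equality of GSE at an order does not give equality of the power sums there. The main new steps are Lemma~\ref{lem:prop}, which overcomes this nonlinearity, the construction in Proposition~\ref{prop:pair}, and the separate treatment of the largest probabilities that gives (iii) in the whole range of $\eps$.

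Section~\ref{sec:prelim} fixes notation and lists the classical results used. Section~\ref{sec:main} states Theorem~\ref{thm:main} and proves its four parts in Sections~\ref{sec:i}--\ref{sec:iv}. Section~\ref{sec:concl} records what is left open.

\section{Preliminaries, Notation, and Background}\label{sec:prelim}
Distributions on at most $K$ letters, taken up to permutation, are identified with the points of
\[
\PK=\Big\{p\in\mathbb{R}^K:\ p_1\ge\dots\ge p_K\ge0,\ \sum_kp_k=1\Big\}.
\]
For $p,q\in\PK$, the distance $\|p-q\|_1$ is the least $\ell_1$ distance over all relabelings. The uniform distribution on the first $k$ letters is $u_k$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

\begin{definition}[GSE \cite{zzhang}]
For a nonnegative vector $a$ let $S_a(z)=\sum_{a_k>0}a_k^z$. For $a\ne0$ and $m>0$, let $y_a(m)=\ln S_a(m)$. The GSE of order $m$ is Shannon's entropy of the escort distribution $a^{(m)}=(a_k^m/S_a(m))_k$, that is,
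\[
\Hp{m}(a)=y_a(m)-m\,y_a'(m).
\]
For a finite set $M\subset(0,\infty)$, put $T_M(p)=(\Hp{m}(p))_{m\in M}$.
\end{definition}

GSE is unchanged when $a$ is multiplied by a positive number. It is jointly continuous on $(0,\infty)\times\PK$, and so are its derivatives in $m$.

\begin{definition}[$\eps$-characterization]
The set $M$ \emph{$\eps$-characterizes} $\PK$ if $T_M(p)=T_M(q)$ implies $\|p-q\|_1\le\eps$ for all $p,q\in\PK$. It does so \emph{with precision $\delta$} if $\|T_M(p)-T_M(q)\|_\infty\le\delta$ already implies $\|p-q\|_1\le\eps$. The least cardinality of an $\eps$-characterizing set is denoted by $r(K,\eps)$.
\end{definition}

\begin{definition}[Effective number of orders]
For $x>0$, let $\nu_M(x)=\sum_{m\in M}\min\{m/x,\,x/m\}$.
\end{definition}

Clearly
\begin{equation}\label{eq:nu}
\nu_M(x)\le|M|,\qquad \nu_M(x')\ge\min\{x/x',\,x'/x\}\,\nu_M(x).
\end{equation}
For a pair $p,q\in\PK$, write throughout
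\[
h(m)=\Hp{m}(p)-\Hp{m}(q),\qquad g(m)=\frac{y_p(m)-y_q(m)}{m}.
\]
Then, for every $\lambda>0$,
\begin{equation}\label{eq:gh}
h'=-m\,(y_p''-y_q''),\qquad g'=-\frac{h}{m^2},\qquad S_{\lambda q}(m)=e^{-m(g(m)-\ln\lambda)}S_p(m).
\end{equation}
Since $|1-\lambda|\le\|p-\lambda q\|_1$, both $\|p-q\|_1$ and $\lambda\|p-q\|_1$ are at most $2\|p-\lambda q\|_1$. Hence
\begin{equation}\label{eq:scale}
(1+\lambda)\|p-q\|_1\le4\|p-\lambda q\|_1 .
\end{equation}
For nonincreasing nonnegative vectors $a,b$, let $\Delta_{a,b}(x)=\#\{k:a_k\ge e^{-x}\}-\#\{k:b_k\ge e^{-x}\}$. Termwise integration gives
\begin{equation}\label{eq:Delta}
S_a(z)-S_b(z)=z\int_{\mathbb R}\Delta_{a,b}(x)e^{-zx}\,dx\quad(\re z>0),\qquad
\|a-b\|_1=\int_{\mathbb R}|\Delta_{a,b}(x)|e^{-x}\,dx .
\end{equation}

The following classical results are used.
\begin{itemize}
\item[(F1)] A nontrivial real sum $\sum_iP_i(x)e^{\lambda_ix}$, with distinct real $\lambda_i$ and polynomials $P_i$ satisfying $\sum_i(1+\deg P_i)\le n$, has at most $n-1$ real zeros \cite[Part V]{polya}. Such a sum is said to have length at most $n$.
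\item[(F2)] (Jackson \cite{devore}) A $\Lambda$-Lipschitz function on $[0,1]$ is uniformly within $C\Lambda/n$ of a polynomial of degree at most $n$.
\item[(F3)] (V.~A.~Markov \cite{rivlin}) If $P(z)=\sum_{j\le n}P_jz^j$, then $|P_j|\le\frac{(2n)^{2j}}{(2j)!}\max_{[0,1]}|P|$.
\item[(F4)] (Kolmogorov--Stein \cite{stein}) If $j\ge2$, $f\in C^j(\mathbb R)$ and $f,f^{(j)}\in L^1(\mathbb R)$, then $\|f'\|_1\le2\|f\|_1^{1-1/j}\|f^{(j)}\|_1^{1/j}$.
\item[(F5)] (Gale--Nikaid\^o \cite{gale}) A differentiable map from a rectangular region of $\mathbb R^n$ to $\mathbb R^n$ is injective if all principal minors of its Jacobian are everywhere positive.
\item[(F6)] A continuous map from the $r$-sphere to $\mathbb R^r$ identifies two antipodal points (Borsuk--Ulam). A continuous map from an $(r+1)$-simplex to $\mathbb R^r$ identifies two points lying in disjoint faces \cite{barany}.
\item[(F7)] (Schwarz lemma) If $G$ is holomorphic with $|G|\le G_0$ on $\re\zeta>1/2$, and vanishes at finitely many distinct real points $\zeta_j>1/2$, then $|G(\zeta)|\le G_0\prod_j\big|\frac{\zeta-\zeta_j}{\zeta+\zeta_j-1}\big|$ on that half-plane.
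\end{itemize}

\section{Main Results}\label{sec:main}

\begin{theorem}[GSE Characterization to a Prescribed Accuracy]\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that the following hold for all $K\ge3$, all $0<\eps\le\eps_0$, and all finite $M\subset(0,\infty)$.
\begin{itemize}
\item[(i)] (Sufficient Condition) If $\nu_M(1/\eps)\ge C\eps^{-1}\ln K$, then $M$ $\eps$-characterizes $\PK$.
\item[(ii)] (Necessary Condition) If $|M|\le K^{1/3}$ and $M$ $\eps$-characterizes $\PK$, then $\nu_M(1/\eps)\ge c\,\eps^{-1}\ln K$.
\item[(iii)] (Number of Orders) One has
\[
\frac{\ln(1+K\eps)}{32\,\eps}\ \le\ r(K,\eps)\ \le\ C\,\frac{\ln(1+K\eps)}{\eps},
\]
and $r(K,\eps)=K-1$ if $\eps\le1/K$. The lower bounds hold for every continuous map $\PK\to\mathbb R^r$ in place of $T_M$.
\item[(iv)] (Precision) Let $\eps\ge K^{-1/2}$. A set of at most $C\eps^{-1}\ln K$ equally spaced orders in $[1/\eps,2/\eps]$ $\eps$-characterizes $\PK$ with precision $K^{-C/\eps}$. No set of orders does so with precision $K^{-c/\eps}$.
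\end{itemize}
\end{theorem}

\begin{remark}
For exact identification, all sets of $K-1$ orders are equally good. Parts (i) and (ii) show that, with fewer orders, their position matters.
\begin{enumerate}
\item Any $2C\eps^{-1}\ln K$ or more orders in $[1/\eps,2/\eps]$ suffice.
\item If $M\subset[1/2,2]$, then $\eps|M|/2\le\nu_M(1/\eps)\le2\eps|M|$. Thus any $2C\eps^{-2}\ln K$ or more such orders suffice, and at least $\min\{K^{1/3},\frac c2\eps^{-2}\ln K\}$ are needed.
\item If $M$ consists of integers, then $\nu_M(1/\eps)\le\eps^{-1}(1+\ln|M|)$. At least $\min\{K^{1/3},K^c/e\}$ integer orders are therefore needed. At fixed accuracy this is exponentially more than the number of real orders needed.
\end{enumerate}
Some bound on $|M|$ is unavoidable in (ii), since any $K-1$ orders suffice wherever they lie.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(i): The sufficient condition}\label{sec:i}
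The proof has three steps.
\begin{enumerate}
\item Any $K-1$ orders give injectivity on $\PK$. This covers $\eps<1/K$.
\item If $h$ vanishes on $M$, then $h(m)$ is exponentially small in $\nu_M(m)$.
\item If $h$ is small enough on an interval of orders comparable to $1/\eps$, then $\|p-q\|_1\le\eps$.
\end{enumerate}

\subsubsection{Proof of Step (1): Exact identification}
~\\
The next statement is Theorem III.1(i) of \cite{source}, with zero entries allowed, and no novelty is claimed for it. A separate proof is included for two reasons. Ties and zeros are needed below. Also, the univalence argument on convex regions in \cite{source} applies to all indices an inequality that is justified only for a maximizing index.

\begin{lemma}\label{lem:exact}
If $|M|\ge K-1$, then $T_M$ is injective on $\PK$.
\end{lemma}

\begin{proof}
Assume $|M|=K-1$. Let $x_1<\dots<x_K$, let $\omega_k>0$, and put $S(m)=\sum_k\omega_ke^{-mx_k}$ and $V(m)=\sum_k\omega_kv_ke^{-mx_k}$. Suppose that $v_k\ne v_{k+1}$ for exactly $s\ge1$ indices $k$. The first claim is that $(V/S)'$ has at most $s-1$ real zeros.

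Use induction on $K$, and translate so that $x_1=0$. Then $R=V'/S'$ is a ratio of the same kind with values $v_2,\dots,v_K$. The function $U=SR-V$ satisfies
\[
(V/S)'=S'U/S^2,\qquad U'=SR',\qquad U(+\infty)=\omega_1(v_2-v_1).
\]
If $v_2=\dots=v_K$, then $U$ is a nonzero constant. Otherwise, either $v_1\ne v_2$ and $U'$ has at most $s-2$ zeros, or $U(+\infty)=0$ and $U'$ has at most $s-1$ zeros. In both cases Rolle's theorem proves the claim.

Parametrize the interior of $\PK$ by $\gamma_k=\ln(p_k/p_{k+1})\in(0,\infty)$, $1\le k<K$. This is a rectangular region. With $x_i=\ln(p_1/p_i)$, differentiation gives
\[
\frac{\partial\Hp{m}}{\partial\gamma_k}=m^2R_k'(m),\qquad R_k(m)=\frac{\sum_{i>k}e^{-mx_i}}{\sum_ie^{-mx_i}} .
\]
By the claim, $\det[-R'_{k_j}(m_i)]_{i,j=1}^s\ne0$ whenever $m_1>\dots>m_s$ and $k_1<\dots<k_s$. As $m\to\infty$, $-R_k'(m)\sim x_{k+1}e^{-mx_{k+1}}$. Let $m_1\to\infty$ and expand along the first row. This shows that the determinant has the sign of the minor obtained by deleting the first row and column. By induction it is positive. By (F5) applied to $-T_M$, the map $T_M$ is injective on the interior of $\PK$, for every $M$ of size $K-1$.

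Now suppose that $p\ne q$ in $\PK$ and that $h$ has $K-1$ distinct zeros. If $h\equiv0$, then $g\equiv g(1)=0$, so $S_p\equiv S_q$ and $p=q$. Hence the analytic function $h$ is not constant. One of the two distributions, say $p$, is then not uniform on its support, and $\Hp{m}(p)$ is strictly decreasing in $m$.

Since $\Hp{m}(p^{(\tau)})=\Hp{\tau m}(p)$, replacing $p$ by $p^{(\tau)}$ with $\tau$ near $1$ moves $h$ slightly, strictly up if $\tau<1$ and strictly down if $\tau>1$. The zeros of odd order persist as sign changes. For one of the two directions, at least half of the zeros of even order split into two sign changes each. The new $h$ therefore has at least $K-1$ sign changes. These survive a small perturbation of both distributions into the interior of $\PK$, which contradicts injectivity there.
\end{proof}

\subsubsection{Proof of Step (2): Equality on $M$ makes $h$ small}
~\\
Put $a=p/p_1$ and $b=q/q_1$. Call $\theta\in(0,1]$ \emph{admissible} if $\max\{a_k,b_k\}\le\theta$ whenever $a_k\ne b_k$. The value $\theta=1$ is always admissible, and smaller values are needed only in Section~\ref{sec:iii}. Define the entire function
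\[
W=\big(S_aS_a''-(S_a')^2\big)S_b^2-\big(S_bS_b''-(S_b')^2\big)S_a^2 .
\]
For real $m>0$, \eqref{eq:gh} gives
\begin{equation}\label{eq:hW}
h'(m)=-\frac{m\,W(m)}{S_a(m)^2S_b(m)^2},\qquad 1\le S_a(m),\,S_b(m)\le K .
\end{equation}
Let $x=\re z>0$ and $0\le j\le2$. Since $w^je^{-xw}\le x^{-j}$ for $w\ge0$,
\[
|S_a^{(j)}(z)|,\ |S_b^{(j)}(z)|\le Kx^{-j},\qquad |S_a^{(j)}(z)-S_b^{(j)}(z)|\le2K\theta^x\Big(\ln\frac1\theta+\frac1x\Big)^j .
\]
The second half of $W$ is obtained from the first by exchanging $a$ and $b$. Making this exchange one factor at a time yields
\begin{equation}\label{eq:W}
|W(z)|\le CK^4\,\theta^{x}\Big(\ln\frac1\theta+\frac1x\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:prop}
Let $T_M(p)=T_M(q)$ and $m>0$.
\begin{enumerate}
\item If $M\subset[m,\infty)$, $\nu_M(m)\ge2$ and $\theta$ is admissible, then
$|h(m)|\le CK^4\big(1+m\ln\frac1\theta\big)^2\theta^m e^{-\nu_M(m)}$.
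\item For arbitrary $M$ with $\nu_M(m)\ge4$, one has $|h(m)|\le CK^4e^{-\nu_M(m)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $f(\zeta)=h(m\zeta)$ and $G(\zeta)=m^2\theta^{-m\zeta}W(m\zeta)$. By \eqref{eq:W}, $|G|\le G_0:=CK^4(1+m\ln\frac1\theta)^2$ on $\re\zeta>1/2$. By \eqref{eq:hW}, $|f'(\zeta)|\le\theta^m\zeta|G(\zeta)|$ for real $\zeta\ge1$, and $G$ vanishes wherever $f'$ does.

The function $f$ has zeros $1\le\tau_0<\dots<\tau_s$ with $\sum_j1/\tau_j=\nu_M(m)$. By Rolle's theorem $G$ has zeros $\zeta_j\in(\tau_{j-1},\tau_j)$, and $\sigma:=\sum_{j=1}^s1/\zeta_j\ge\nu_M(m)-1\ge1$. For $1\le\zeta\le\tau_0$,
\[
0\le\frac{\zeta_j-\zeta}{\zeta_j+\zeta-1}\le1-\frac{\zeta}{\zeta_j}\le e^{-\zeta/\zeta_j}.
\]
By (F7), $|G(\zeta)|\le G_0e^{-\sigma\zeta}$ on $[1,\tau_0]$. Since $f(\tau_0)=0$,
\[
|h(m)|=|f(1)|\le G_0\theta^m\int_1^\infty\zeta e^{-\sigma\zeta}\,d\zeta\le2G_0\theta^me^{-\sigma}.
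\]

(2) One of the sets $M\cap[m,\infty)$ and $M\cap(0,m]$ contributes at least half of $\nu_M(m)$. If it is the first, apply (1) with $\theta=1$. If it is the second, put
\[
f(\zeta)=h(m/\zeta),\qquad G(\zeta)=m^2\zeta^{-4}W(m/\zeta).
\]
Because $\re(m/\zeta)=m\re\zeta/|\zeta|^2$, \eqref{eq:W} with $\theta=1$ gives $|G|\le CK^4$ on $\re\zeta>1/2$. Again $|f'(\zeta)|\le\zeta|G(\zeta)|$ for real $\zeta\ge1$, and $G$ vanishes wherever $f'$ does. The function $f$ vanishes at $m/m'$ for each $m'\in M\cap(0,m]$. The argument of (1) now applies unchanged.
\end{proof}

\subsubsection{Proof of Step (3): Small $h$ implies small distance}
~\\
The first inequality of the next lemma is used here, and the second in Section~\ref{sec:iii}.

\begin{lemma}\label{lem:jackson}
Let $A,L$ be positive integers, let $t>0$, and let $a,b\in[0,t]^K$ be nonincreasing. Put $D(m)=t^{-m}|S_a(m)-S_b(m)|$. Then
\begin{align}
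\|a-b\|_1&\le\frac CA\big(\|a\|_1+\|b\|_1\big)+CKte^{-L}+Ct\,e^{14AL}\max_{A\le m\le8A}D(m),\label{eq:J1}\\
\|a-b\|_1&\le\frac CA\big(\|a\|_1+\|b\|_1+Kte^{-L}\big)+CtAL\max_{1\le m\le2A}\Big(\frac{6A}m\Big)^{2Lm}D(m).\label{eq:J2}
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi(s)=\int_0^s\operatorname{sgn}\Delta_{a,b}(-\ln v)\,dv$. This function is $1$-Lipschitz, and $\|a-b\|_1=\sum_k(\varphi(a_k)-\varphi(b_k))$ by \eqref{eq:Delta}. Define $\chi$ on $[0,1]$ by $\chi(0)=0$ and $\varphi(tz^L)=tz^{L-1}\chi(z)$. Then $|\chi(z)|\le z$, and $\chi$ is $2L$-Lipschitz. Let $n=AL$. By (F2) there is a polynomial $Q$ of degree at most $n$ with $Q(0)=0$ and $|\chi-Q|\le C/A$ on $[0,1]$.

Write each of the $2K$ entries of $a$ and $b$ as $s=tz^L$, and put $\mu_j=(L-1+j)/L$. Then $tz^{L-1}z^j=t(s/t)^{\mu_j}$. Hence, for any polynomial $P=\sum_{j\ge1}P_jz^j$,
\begin{equation}\label{eq:dual}
\|a-b\|_1\le\sum_{\text{entries}}tz^{L-1}|\chi(z)-P(z)|+t\sum_j|P_j|\,D(\mu_j).
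\end{equation}
The weight $tz^{L-1}$ is at most $es$ if $z\ge1/e$, and at most $te^{1-L}$ if $z<1/e$.

For \eqref{eq:J1}, take $P=QI$, where $I(z)=\sum_{j\ge n}\binom{6n}jz^j(1-z)^{6n-j}$. One has $0\le I\le1$ on $[0,1]$, and $1-I\le2/n$ on $[1/e,1]$ by Chebyshev's inequality. So $|\chi-P|\le C$ on $[0,1]$ and $|\chi-P|\le C/A$ on $[1/e,1]$. Only the powers $n<j\le7n$ occur in $P$, and for these $\mu_j\in[A,8A]$. By (F3), $\sum_j|P_j|\le Ce^{14n}$. Now \eqref{eq:dual} gives \eqref{eq:J1}.

For \eqref{eq:J2}, take $P=Q$. For $1\le j\le n$ one has $\mu_j\in[1,2A]$ and $j\le L\mu_j\le2n$. The function $x\mapsto(6n/x)^{2x}$ increases on $(0,2n]$, so (F3) gives
$|Q_j|\le C(6n/j)^{2j}\le C(6A/\mu_j)^{2L\mu_j}$. Now \eqref{eq:dual} gives \eqref{eq:J2}.
\end{proof}

\begin{proposition}\label{prop:window}
There is a constant $C_1\ge2$ with the following property. If $1/K\le\eps\le1$ and $|h|\le K^{-C_1/\eps}$ on $[1/\eps,C_1/\eps]$, then $\|p-q\|_1\le\eps$.
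\end{proposition}

\begin{proof}
Let $A=\lceil\beta/\eps\rceil$, where $\beta\ge1$ is a constant to be chosen. Let $L=\lceil\ln(KA)\rceil$ and $\eta=e^{-15AL}$. Since $A\le2\beta K$, the hypothesis gives $|h|\le\eta$ on $[A,8A]$ once $C_1$ is large in terms of $\beta$.

Exchanging $p$ and $q$ if necessary, assume $\lambda:=e^{g(A)}\le1$. For $m\in[A,8A]$, \eqref{eq:gh} gives $m|g(m)-\ln\lambda|\le8\eta\le1$. Consequently $|S_p(m)-S_{\lambda q}(m)|\le16\eta S_p(m)\le16\eta$. Apply \eqref{eq:J1} to $p$ and $\lambda q$ with $t=1$, and then \eqref{eq:scale}. The result is $\|p-q\|_1\le C/A$ with $C$ independent of $\beta$. Choose $\beta\ge C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
If $\eps<1/K$, then $|M|\ge\nu_M(1/\eps)\ge K$, and Lemma~\ref{lem:exact} applies. Otherwise, \eqref{eq:nu} gives $\nu_M(m)\ge\nu_M(1/\eps)/C_1$ for all $m\in[1/\eps,C_1/\eps]$. If the constant in (i) is large enough and $T_M(p)=T_M(q)$, then Lemma~\ref{lem:prop}(2) gives $|h|\le K^{-C_1/\eps}$ on this interval. Proposition~\ref{prop:window} finishes the proof.
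\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii): The necessary condition}\label{sec:ii}
The plan is to build a slowly oscillating function whose Laplace transform has double zeros on $M$. It is then rounded to a function of the form $\Delta_{a,b}$ without moving these zeros.

\begin{proposition}\label{prop:pair}
There are constants $K_0$ and $C_2\ge1$ with the following property. Let $K\ge K_0$, $|M|\le K^{1/3}$ and $1\le A\le50K^{1/3}$. If $\nu_M(A)\le\frac1{100}A\ln K$, then there are $p,q\in\PK$ with $T_M(p)=T_M(q)$ and $\|p-q\|_1\ge1/(C_2A)$.
\end{proposition}

\begin{proof}
Let $k=\lceil\frac1{100}\ln K\rceil$ and $n=2|M|+1+k$. For large $K_0$ one has $k\ge4$, $n\le3K^{1/3}$ and $A\le K\le e^{100k}$.

\emph{A smooth solution.} The rational function
\[
F(z)=\frac{z-1}{z+1}\,\Big(1+\frac zA\Big)^{-k}\prod_{m\in M}\Big(\frac{z-m}{z+m}\Big)^2
\]
is the Laplace transform of a real exponential sum $\phi$ on $[0,\infty)$, with negative exponents and of length at most $n$. Extend $\phi$ by zero to $\mathbb R$. On the imaginary axis $|F(it)|=|1+it/A|^{-k}$. By Fourier inversion $\phi\in C^{k-2}(\mathbb R)$, and for $0\le j\le k-2$,
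\[
\sup\Big|\Big(\frac d{dx}-1\Big)^j\phi\Big|\le\frac1{2\pi}\int_{\mathbb R}\frac{|it-1|^j}{|1+it/A|^k}\,dt\le\frac{A^j}{2\pi}\int_{\mathbb R}\frac{dt}{1+t^2/A^2}\le A^{j+1}.
\]
Thus $|\phi|\le A$, and $f(x)=e^{-x}\phi(x)$ satisfies $\|f^{(k-2)}\|_1\le A^{k-1}$.

At $z=1+iA$, the inequality $(m-1)^2+A^2\ge\frac12\max\{m,A\}^2$ gives
\[
\Big|\frac{z+m}{z-m}\Big|^2=1+\frac{4m}{(m-1)^2+A^2}\le\exp\Big(\frac8A\min\Big\{\frac mA,\frac Am\Big\}\Big).
\]
Therefore $\|f\|_1\ge|F(1+iA)|\ge5^{-(k+1)/2}e^{-8k}\ge e^{-10k}$. By (F4),
\[
\frac{\|f'\|_1}{\|f\|_1}\le2A\,(Ae^{10k})^{1/(k-2)}\le CA .
\]
Put $I=2+n/A$ and $\Phi=I\phi/\|f\|_1$. Then
\begin{equation}\label{eq:Phi}
\int|\Phi|e^{-x}dx=I,\qquad\int|\Phi'|e^{-x}dx\le CAI,\qquad|\Phi|\le AIe^{10k}.
\end{equation}
Let $v_1,\dots,v_d$, where $d\le2|M|+1$, be the distinct functions among $e^{-x}$, $e^{-mx}$ and $xe^{-mx}$ for $m\in M$. By the choice of $F$, $\int\Phi v_i=0$ for each $i$.

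\emph{Rounding.} The following argument is the standard one from Markov's moment problem \cite{krein}. Let $v_0=e^{-m_0x}$, with $m_0>0$ outside $M\cup\{1\}$. Consider the measurable functions $\rho:[0,\infty)\to[0,1]$ with $\int\rho v_i=\int(\Phi-\lfloor\Phi\rfloor)v_i$ for $1\le i\le d$. By weak-$*$ compactness, one of them maximizes $\int\rho v_0$. Its moment vector $(\int\rho v_i)_{i=0}^d$ lies on the boundary of the convex set of moment vectors of all functions with values in $[0,1]$.

A supporting hyperplane gives a nontrivial combination $v$ of $v_0,\dots,v_d$ such that $\rho$ maximizes $\int\rho v$ among all these functions. By (F1), $v$ has at most $d$ zeros. So $\rho$ is almost everywhere the indicator of $E=\{x\ge0:v(x)>0\}$, and this indicator has at most $d+1\le n$ jumps. The integer-valued step function $\Delta=\lfloor\Phi\rfloor+\mathbf 1_E$ vanishes for $x<0$ and satisfies
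\[
|\Delta-\Phi|\le1,\qquad\int\Delta v_i=0\quad(1\le i\le d).
\]

\emph{Counting the jumps.} By (F1), $[0,\infty)$ splits into at most $n$ intervals on which $\Phi$ is strictly monotone. The jumps of $\lfloor\Phi\rfloor$ have size one and occur where $\Phi$ is an integer. By \eqref{eq:Phi}, the number of jumps of $\Delta$, counted with their sizes, is at most
\[
n(2AIe^{10k}+1)+n\le CK^{2/3+1/10}\le K
\]
for large $K_0$. If $x<x'$ are consecutive points of one monotone interval at which $\Phi$ is an integer, then $e^{-x'}\le\int_x^{x'}|\Phi'(w)|e^{-w}dw$. Hence the sum of $e^{-x}$ over all jumps of $\Delta$, counted with their sizes, is at most $2n+CAI\le CAI$.

Let $a$ list the numbers $e^{-x}$ over the upward jumps, and $b$ those over the downward jumps, with multiplicity, sorted and padded with zeros to length $K$. Then $\Delta=\Delta_{a,b}$ almost everywhere. By \eqref{eq:Delta}, $S_a-S_b$ vanishes at $1$ and has a double zero at each $m\in M$. Thus $s:=\|a\|_1=\|b\|_1\le CAI$, and $a,b$ have the same GSE at every order in $M$. Also $\|a-b\|_1=\int|\Delta|e^{-x}dx\ge I-1\ge I/2$. The pair $p=a/s$, $q=b/s$ has the required properties.
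\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The lower bounds of part (iii) are used here. Their proof in Section~\ref{sec:iii-nec} is independent of this subsection. Since $|M|\le K^{1/3}<K-1$, they give $\eps>1/K$, and then $1/\eps\le32|M|/\ln2\le50K^{1/3}$. For small $\eps_0$ it follows that $K\ge K_0$ and that $A=1/(2C_2\eps)$ lies in $[1,50K^{1/3}]$. As $M$ $\eps$-characterizes $\PK$, Proposition~\ref{prop:pair} forces $\nu_M(A)>\frac1{100}A\ln K$. By \eqref{eq:nu},
\[
\nu_M(1/\eps)\ge A\eps\,\nu_M(A)\ge\frac{\ln K}{400\,C_2^2\,\eps}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(iii): The number of orders}\label{sec:iii}

\subsubsection{Necessity}\label{sec:iii-nec}

\begin{lemma}\label{lem:BU}
Let $0<\eps\le1/8$ and $A=\lfloor1/(8\eps)\rfloor$. Let $\mathcal I$ be a nonempty set of integers $i\ge0$ with $2^{i+2}A\le K$, and put $J=A|\mathcal I|$. There is an affine map $\xi\mapsto p(\xi)$ from $[-1,1]^J$ to $\PK$ with two properties.
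\begin{enumerate}
\item The entries $p_k(\xi)$ with $k\le2^{1+\min\mathcal I}A$ do not depend on $\xi$.
\item If $r\le J/2$ and $\Psi:[-1,1]^J\to\mathbb R^r$ is continuous, then some $\xi$ satisfies $\Psi(\xi)=\Psi(-\xi)$ and $\|p(\xi)-p(-\xi)\|_1>\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $i\in\mathcal I$, split the integers of $(2^{i+1}A,2^{i+2}A]$ into $A$ blocks of length $2^{i+1}$. This gives $J$ disjoint blocks $(s_j-d_j,s_j+d_j]$ with $d_j/s_j>1/(4A)\ge2\eps$. Let $w_j\in\PK$ equal $1/s_j$ before the $j$th block, $1/(2s_j)$ on it, and $0$ after it. Then $u_{s_j}-w_j$ is supported on the block and has $\ell_1$ norm $d_j/s_j$. Put
\[
p(\xi)=\frac1J\sum_{j=1}^J\Big(\frac{1+\xi_j}2\,u_{s_j}+\frac{1-\xi_j}2\,w_j\Big).
\]
Property (1) is clear, and $\|p(\xi)-p(-\xi)\|_1=\frac1J\sum_j|\xi_j|d_j/s_j$.

Let $P$ range over the unit sphere of the space of real polynomials of degree at most $r$. Let $\kappa(P)>0$ be the $(r+1)$st smallest of $|P(1)|,\dots,|P(J)|$, and let $\xi_j(P)$ be $P(j)/\kappa(P)$ truncated to $[-1,1]$. The map $P\mapsto\xi(P)$ is continuous and odd, and at least $J-r\ge J/2$ coordinates of $\xi(P)$ equal $\pm1$. Property (2) follows from (F6) applied to $P\mapsto\Psi(\xi(P))$.
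\end{proof}

Let $T:\PK\to\mathbb R^r$ be continuous, and suppose that $T(p)=T(q)$ implies $\|p-q\|_1\le\eps$.

First let $1/K<\eps\le1/8$, and take $\mathcal I$ as large as possible. Then $A\ge1/(16\eps)$ and
\[
|\mathcal I|=\lfloor\log_2(K/A)\rfloor-1\ge\log_2(2K\eps)\ge\ln(1+K\eps).
\]
Lemma~\ref{lem:BU} with $\Psi(\xi)=T(p(\xi))$ gives $r>J/2\ge\ln(1+K\eps)/(32\eps)$.

Next let $\eps\le1/K$, and suppose that $r\le K-2$. The set $\PK$ is the $(K-1)$-simplex with vertices $u_1,\dots,u_K$. Its barycentric coordinates are $k(p_k-p_{k+1})$, where $p_{K+1}=0$. By (F6), $T(p)=T(q)$ for some $p,q$ in disjoint faces. For each $k$, at most one of $p_k-p_{k+1}$ and $q_k-q_{k+1}$ is nonzero. As $p$ and $q$ are not both equal to $u_K$,
\[
\frac2K<p_1+q_1=\sum_{k=1}^K\big|(p_k-p_{k+1})-(q_k-q_{k+1})\big|\le2\|p-q\|_1 .
\]
This is a contradiction. Hence $r\ge K-1\ge\ln(1+K\eps)/(2\eps)$. Together with Lemma~\ref{lem:exact}, this also gives $r(K,\eps)=K-1$.

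\subsubsection{Sufficiency}
~\\
Part (i) gives the upper bound for $\eps\ge K^{-1/2}$, but it loses a logarithm when $\eps$ is close to $1/K$. To cover the whole range, two groups of orders are used. An arithmetic progression suffices once the largest probabilities are known to agree up to scale (Proposition~\ref{prop:bulk}). A second group deals with those probabilities (Lemma~\ref{lem:top}).

\begin{proposition}\label{prop:bulk}
There are an absolute positive integer $\beta$ and a constant $C_3\ge1$ with the following property. Let $A$ be an integer with $2\le A<K$, let $\ell=\lceil\ln(K/A)\rceil$, and let
\[
M_1=\{j/(\beta\ell):\ 1\le j\le6\beta^2A\ell\}.
\]
If $T_{M_1}(p)=T_{M_1}(q)$ and $p_k/p_1=q_k/q_1$ for all $k\le A$, then $\|p-q\|_1\le C_3/A$.
\end{proposition}

\begin{proof}
Let $\beta\ge200$, $B=\beta A$ and $\psi(m)=\ell m\ln(3B/m)$. The function $\psi$ increases on $[1,B]$, and $\psi(1)\ge\ell+\ln B$. So each of $K$, $B$ and $e^\ell$ is at most $e^{\psi(m)}$ on $[1,B]$. For $m\in[1,B]$, the orders of $M_1$ that are at least $m$ contribute to $\nu_{M_1}(m)$ the amount
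\[
\sum_{j=\lceil\beta\ell m\rceil}^{6\beta\ell B}\frac{\beta\ell m}j\ \ge\ \beta\ell m\ln\frac{3B}m=\beta\psi(m).
\]
Let $\theta\in[1/K,1]$ be admissible. Take $\beta$ larger than the constant in Lemma~\ref{lem:prop}(1). That lemma then gives
\[
|h(m)|\le CK^6B^2\theta^me^{-\beta\psi(m)}\le\theta^me^{-(\beta-9)\psi(m)}\le\theta^me^{-11\psi(m)}.
\]
The last expression decreases in $m$. Integrating $g'=-h/m^2$ therefore yields
\begin{equation}\label{eq:gB}
m\,|g(m)-g(B)|\le\theta^me^{-11\psi(m)},\qquad1\le m\le B .
\end{equation}

Put $t=e^{2\ell}/A$. In each of two cases, $\theta$ and $\lambda>0$ will be chosen so that $p_1\theta\le t$, so that $\max\{p_k,\lambda q_k\}\le t$ whenever $p_k\ne\lambda q_k$, and so that
\begin{equation}\label{eq:goal}
m\,|g(m)-\ln\lambda|\le2\theta^me^{-11\psi(m)},\qquad1\le m\le2A .
\end{equation}

\emph{Case 1: $p_1<e^\ell/A$.} Take $\theta=1$ and $\lambda=e^{g(B)}$. Then \eqref{eq:goal} follows from \eqref{eq:gB}. Moreover $(\lambda q_1)^B\le S_{\lambda q}(B)=S_p(B)\le Kp_1^B$. Since $\ln K\le\ell+\ln A\le B\ell$, this gives $\lambda q_1\le e^\ell p_1\le t$.

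\emph{Case 2: $p_1\ge e^\ell/A$.} Take $\theta=1/(Ap_1)\in[1/K,e^{-\ell}]$ and $\lambda=p_1/q_1$. The vectors $p$ and $\lambda q$ share their first $A$ entries, and all their other entries are at most $p_A\le1/A=p_1\theta$. In particular $\theta$ is admissible. The numbers $S_{p/p_1}(B)$ and $S_{q/q_1}(B)$ are at least $1$ and differ by at most $K\theta^B$. Hence, for $1\le m\le2A$,
\[
m\,|g(B)-\ln\lambda|\le K\theta^B\le\theta^me^{\psi(m)-(\beta-2)A\ell}\le\theta^me^{-11\psi(m)} .
\]
The last step holds because $12\psi(2A)=24A\ell\ln(3\beta/2)\le(\beta-2)A\ell$. With \eqref{eq:gB}, this proves \eqref{eq:goal}.

In both cases, \eqref{eq:gh}, \eqref{eq:goal} and $S_p(m)\le Kp_1^m$ give
\[
t^{-m}|S_p(m)-S_{\lambda q}(m)|\le4Ke^{-11\psi(m)}\le4e^{-10\psi(m)},\qquad1\le m\le2A.
\]
Apply \eqref{eq:J2} with $L=3\ell$ to $p$ and $\lambda q$, after deleting their first $A$ entries in Case 2. Here
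\[
Kte^{-L}\le1,\qquad tAL=3\ell e^{2\ell}\le3e^{3\psi(m)},\qquad(6A/m)^{2Lm}\le e^{6\psi(m)}.
\]
The last term of \eqref{eq:J2} is thus at most $Ce^{-\psi(1)}\le C/A$. So $\|p-\lambda q\|_1\le C(1+\lambda)/A$, and \eqref{eq:scale} completes the proof.
\end{proof}

\begin{lemma}\label{lem:top}
Let $A\le K$ be a positive integer and let $\mathcal B\subset\PK\times\PK$ be compact. Suppose that every $(p,q)\in\mathcal B$ has $p_k/p_1\ne q_k/q_1$ for some $k\le A$. Then there is a set $M_2$ of $2A$ orders such that $T_{M_2}(p)\ne T_{M_2}(q)$ for all $(p,q)\in\mathcal B$.
\end{lemma}

\begin{proof}
Suppose not. Fix $m\ge1$ and let $2A$ distinct orders tend to $m$. By Rolle's theorem, compactness and joint continuity, there is a pair $(p,q)\in\mathcal B$, depending on $m$, for which $h$ has a zero of order at least $2A$ at $m$. Put $a=p/p_1$ and $b=e^{g(m)}q/p_1$. By \eqref{eq:gh}, $S_a-S_b$ has a zero of order at least $2A+1$ at $m$. By \eqref{eq:Delta}, $\Delta=\Delta_{a,b}$ satisfies
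\begin{equation}\label{eq:orth}
\int_{\mathbb R}\Delta(x)P(x)e^{-mx}\,dx=0\qquad\text{for every polynomial $P$ of degree at most }2A .
\end{equation}

Let $m\to\infty$ along a sequence for which $(p,q)\to(p^*,q^*)\in\mathcal B$. The equality $S_a(m)=S_b(m)$ gives $1/K\le b_1^m\le K$, so $b_1\to1$. Hence $a\to a^*=p^*/p_1^*$ and $b\to b^*=q^*/q_1^*$. Choose $k\le A$ with $a_k^*\ne b_k^*$. The rest of the argument is symmetric in $a$ and $b$, so assume $a_k^*>b_k^*$. Fix $0<x_0<x_1<x_2<x_3$ with $a_k^*>e^{-x_0}$ and $e^{-x_3}>b_k^*$.

For large $m$, the function $\Delta$ vanishes on $(-\infty,-1)$, is at least $1$ on $[x_0,x_3]$, and has at most $k-1$ downward jumps in $(-\infty,x_3]$. The set $\{x\le x_3:\Delta(x)<0\}$ therefore consists of at most $k-1$ maximal intervals, all within $[-1,x_0]$. Let $P$ be the monic polynomial whose roots are their endpoints, with $P=1$ if there are none. Then
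\[
P\Delta\ge0\ \text{ on }(-\infty,x_3],\qquad P\Delta\ge\min\{1,x_1-x_0\}^{2A}\ \text{ on }[x_1,x_2],\qquad|P\Delta|\le K(x+1)^{2A}\ \text{ on }[x_3,\infty).
\]
The integral in \eqref{eq:orth} is thus at least $c'e^{-mx_2}-C'e^{-mx_3}$, with $c',C'>0$ independent of $m$. This is positive for large $m$, a contradiction.
\end{proof}

To prove the upper bound in (iii), let $A=\lfloor C_3/\eps\rfloor+1$. If $A\ge K$, then $K\eps\le C_3+1$, and Lemma~\ref{lem:exact} gives $r(K,\eps)\le K-1\le C\eps^{-1}\ln(1+K\eps)$.

If $A<K$, take $M_1$ from Proposition~\ref{prop:bulk}. Since $C_3/A<\eps$, the compact set
\[
\mathcal B=\{(p,q):\ T_{M_1}(p)=T_{M_1}(q),\ \|p-q\|_1\ge\eps\}
\]
satisfies the hypothesis of Lemma~\ref{lem:top}. So $M_1\cup M_2$ $\eps$-characterizes $\PK$. Here $K\eps>1$ and $\ell\le1+\ln(K\eps)$, so $|M_1\cup M_2|\le CA\ell\le C\eps^{-1}\ln(1+K\eps)$. This proves Theorem~\ref{thm:main}(iii).

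\subsection{Proof of Theorem \ref{thm:main}(iv): Precision}\label{sec:iv}

\subsubsection{Necessity}
\begin{proposition}
If $K^{-1/2}\le\eps\le\eps_0$, then there are $p,q\in\PK$ with $\|p-q\|_1>\eps$ and $|h(m)|\le K^{-c/\eps}$ for all $m>0$.
\end{proposition}

\begin{proof}
Since $K\ge\eps_0^{-2}$, one may assume that $K$ is large. Use Lemma~\ref{lem:BU} with $3\eps$ in place of $\eps$, so that $A\le\sqrt K/24$, and with $\mathcal I=\{i:\sqrt K\le2^{i+1}A\le K/2\}$. Then $|\mathcal I|\ge\frac12\log_2K-2$, and $r:=\lfloor J/2\rfloor\ge c\,\eps^{-1}\ln K$.

Put $\bar p(\xi)=\frac13(u_1+u_K+p(\xi))$ and $x_k=\ln(\bar p_1/\bar p_k)$. For $k\le\sqrt K$, the number $x_k$ does not depend on $\xi$. For $k>\sqrt K$,
\[
x_k\in[\ln(\sqrt K/3),\,\ln(3K)]\subset[X,4X],\qquad X=\tfrac13\ln K .
\]
Take $\Psi(\xi)=\big(\sum_{k>\sqrt K}x_k^j\big)_{j=1}^r$. The lemma yields $p=\bar p(\xi)$ and $q=\bar p(-\xi)$ with $\|p-q\|_1>\eps$ for which these $r$ sums agree.

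For every $m>0$, the functions $e^{-mx}$ and $mxe^{-mx}$ are bounded by $1$ on the complex disc $|x-\frac52X|\le2X$, because $|x|\le\frac53\re x$ there. By Cauchy's estimates, on $[X,4X]$ each is within $3(3/4)^r$ of its Taylor polynomial of degree $r$ at $\frac52X$. So each of the quantities
\[
Z=\sum_ke^{-mx_k}\in[1,K],\qquad U=\sum_kmx_ke^{-mx_k}\in[0,K]
\]
changes by at most $6K(3/4)^r$ in passing from $p$ to $q$. As $\Hp{m}=\ln Z+U/Z$, it follows that $|h(m)|\le CK^2(3/4)^r$. This is at most $K^{-c/\eps}$ when $\eps_0$ is small.
\end{proof}

\subsubsection{Sufficiency}
\begin{proposition}
Let $1/K\le\eps\le1$ and $N=\lceil C_4\eps^{-1}\ln K\rceil$, where $C_4$ is a sufficiently large constant. Then the set $M=\{(1+\frac j{2N})/\eps:\ 0\le j<2N\}$ $\eps$-characterizes $\PK$ with precision $e^{-6N}$.
\end{proposition}

\begin{proof}
Suppose that $|h|\le\delta=e^{-6N}$ on $M$. Put $f(\zeta)=h(\zeta/\eps)$ and $G(\zeta)=\eps^{-2}W(\zeta/\eps)$. By \eqref{eq:W}, $|G|\le CK^4$ on $\re\zeta>1/2$. By \eqref{eq:hW}, $K^{-4}|G|\le|f'|\le\zeta|G|$ for real $\zeta\ge1$.

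Apply the mean value theorem to $f$ on $[1+\frac{2j}{2N},1+\frac{2j+1}{2N}]$ for $0\le j<N$. This gives points $\zeta_j\in[1,2]$ with
\[
|G(\zeta_j)|\le4NK^4\delta,\qquad|\zeta_i-\zeta_j|\ge\frac{|i-j|}{2N}.
\]
The products $B_j(\zeta)=\prod_{i\ne j}\frac{\zeta-\zeta_i}{\zeta+\zeta_i-1}$ are bounded by $1$ on $\re\zeta>1/2$, and
\[
|B_j(\zeta_j)|\ge\frac{j!\,(N-1-j)!}{(6N)^{N-1}}\ge\frac{(N-1)!}{(12N)^{N-1}}\ge e^{-4N}.
\]
The interpolant $R=\sum_jG(\zeta_j)B_j/B_j(\zeta_j)$ therefore satisfies $|R|\le4N^2K^4e^{4N}\delta\le4K^4e^{-N}$ on that half-plane.

The function $G-R$ vanishes at every $\zeta_j$. For $1\le\zeta\le C_1$, each factor in (F7) is at most $1-1/(C_1+1)$. Hence $|G|\le CK^4e^{-N/(C_1+1)}$ on $[1,C_1]$. Integrating $f'$ from $\zeta=1$, where $|f|\le\delta$, gives $|h|\le CK^4e^{-N/(C_1+1)}$ on $[1/\eps,C_1/\eps]$. For large $C_4$ this is at most $K^{-C_1/\eps}$, and Proposition~\ref{prop:window} applies.
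\end{proof}

The last two propositions prove Theorem~\ref{thm:main}(iv).

\section{Conclusion}\label{sec:concl}
The threshold of $K-1$ orders for exact characterization is one end of a tradeoff. Accuracy $\eps$ costs $\Theta(\eps^{-1}\ln(1+K\eps))$ orders of GSE, which is optimal among all continuous label-invariant summaries. The orders that contribute most to the criterion are those comparable to $1/\eps$. The saving is in the number of entropies and not in their precision: by part (iv), distributions at distance greater than $\eps$ can agree at all orders to within $K^{-c/\eps}$. Goodness-of-fit procedures based on GSE must take this into account.

Three questions remain. First, the absolute constants have not been optimized. Second, the necessary condition is proved only for $|M|\le K^{1/3}$, and the correct criterion for arbitrary sets of between $K^{1/3}$ and $K-2$ orders is not determined here. Third, the orders in Lemma~\ref{lem:top} come from a compactness argument. An explicit optimal set is given for $\eps\ge K^{-1/2}$, and it would be useful to have one for the whole range.

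\end{document}
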